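# Theorems of the Alternative with a Sharp Gap for Approximately Convexlike Set-Valued Maps

Claude

*Autonomous unpublished manuscript*

**Abstract:** Let a linear topological space carry a convex cone and a continuous seminorm. We consider set-valued maps that are convexlike for one weight $\alpha$ up to a fixed error $\varepsilon$, and whose image has an $\varepsilon$-net of $N\ge16$ points. If the cone has finite breadth $\vartheta$, a theorem of the alternative holds with gap at most
$$\frac{\varepsilon}{h}\,(\log\vartheta+\log\log N+3\log\log\log N)+O_\alpha(\varepsilon),$$
where $h$ is the entropy of $(\alpha,1-\alpha)$. The bound involves neither dimension nor diameter, and no interior point is needed. For $\vartheta\le N$ it is asymptotically best possible over cones of breadth at most $\vartheta$. For one scalar inequality together with a constraint in any fixed ordered space, the worst gap as $N\to\infty$ is bounded, or asymptotic to $(\varepsilon/h)\log\log N$, or asymptotic to $(\varepsilon/h)\log N$. We determine which case occurs.

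**Key words:** theorems of the alternative; set-valued maps; near subconvexlikeness; duality gap; Hyers–Ulam stability

Multiplier rules, scalarization and duality in vector optimization rest on theorems of the alternative, and much work has gone into weakening their convexity hypothesis. Illés and Kassay (Ref. 1) treated convexlike inequality-equality systems, and Li (Ref. 2) treated subconvexlike set-valued maps. Huang, Li and Chen (Ref. 3) worked with a single weight $\alpha$. For inequalities they allow an error $\varepsilon$, provided it can be made arbitrarily small. For equalities they require the exact relation and an interior point. When decisions are discrete or have finite precision, mixing two of them produces a rounding error that cannot be sent to zero; Ref. 4 gives an instance in voting games. The question is then how much of the alternative survives.

The known answers come from Hyers–Ulam stability (Refs. 5–8). In dimension $d$ the loss has order $\varepsilon\log d$, and in every infinite-dimensional normed space it can be infinite. In B-convex spaces it is bounded logarithmically in terms of the diameter. For an arbitrary image of $N$ points these results give a loss of order $\varepsilon\log N$, which is $\varepsilon n$ for a problem with $n$ binary variables.

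In this paper we find the true growth of the loss in every ordered space. It is governed by the breadth of the cone, which is the largest number of positive elements none of which is dominated by the sum of the others. For equality constraints, in any number and any norm, and for second-order cones of any dimension, the loss is exponentially smaller than $\varepsilon\log N$ (Theorem 2.1). For cones of infinite breadth the order $\varepsilon\log N$ cannot be improved, and no intermediate growth occurs (Theorem 3.2). Theorem 3.1 gives the joint dependence on $N$ and the breadth.

Three ingredients come from earlier work. Lemma 1.1 combines the mixing trees of Ref. 8 with the interval algorithm of Han and Hoshi (Ref. 9). The maximal set $U$ in Lemma 2.1 is a device from communication complexity and the sunflower problem (Refs. 10, 11). The use of entropy in the lower bounds follows Ref. 7. Dimension-free bounds for a different problem on cones, the sparsification of sums, were obtained by Saunderson (Ref. 12) in terms of a barrier parameter.

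## 1 Notations and Preliminaries

Throughout, $D$ is a nonempty set and $Y$ is a real linear topological space. We fix a convex cone $Y_+\subset Y$ containing the origin, with dual cone $Y_+^*$, and a continuous seminorm $\|\cdot\|$ on $Y$. Distances refer to this seminorm. Put
$$p(y)=\inf_{k\in Y_+}\|y+k\|,\qquad \Phi=\{y^*\in Y_+^*:\ |\langle y,y^*\rangle|\le\|y\|\ \ \forall y\in Y\}.$$
Thus $p(y)$ is the amount by which $y$ violates the constraint $y\in-Y_+$. The function $p$ is sublinear, and $p(y)\le p(y+k)$ for $k\in Y_+$. The set $\Phi$ consists of the linear functionals dominated by $p$. By the Hahn–Banach theorem, for a nonempty convex set $Q$ and $t>0$,
$$p\ge t\text{ on }Q\iff \exists\,y^*\in\Phi:\ \langle y,y^*\rangle\ge t\quad\forall y\in Q. \tag{1}$$

Fix $\alpha\in(0,1)$ and put $\beta=1-\alpha$. For a probability vector $\lambda$ let $H(\lambda)=\sum\lambda_i\log(1/\lambda_i)$, with natural logarithms. Put $h=H(\alpha,\beta)$ and $\kappa=\log(6/\min\{\alpha,\beta\})$. The letter $C$ denotes positive constants depending only on $\alpha$. Set-valued maps have nonempty values, and $F(D)=\bigcup_{x\in D}F(x)$.

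**Definition 1.1** Let $\varepsilon>0$. A map $F:D\to2^Y$ is *$(\alpha,\varepsilon)$-convexlike* if for all $y_1,y_2\in F(D)$ there is $z\in F(D)$ with
$$p(z-\alpha y_1-\beta y_2)\le\varepsilon .$$
It has *size at most $N$* if there is a set $W\subset F(D)$ of at most $N$ points such that each point of $F(D)$ is within distance $\varepsilon$ of a point of $W$.

The nearly convexlike and nearly subconvexlike maps of Ref. 3 are $(\alpha,\varepsilon)$-convexlike for every $\varepsilon>0$. A single-valued map on a finite set $D$ has size at most $|D|$.

**Definition 1.2** Elements $k_1,\dots,k_n\in Y_+$ are *independent* if
$$p\Big(k_i-\sum_{j\ne i}k_j\Big)>0,\qquad i=1,\dots,n.$$
The *breadth* $\vartheta\in[1,\infty]$ is the supremum of such $n$, or $1$ if there is no independent family. The *dimension* $d$ is that of $Y/Y_0$, where $Y_0=\{y:p(y)=p(-y)=0\}$.

Subfamilies of an independent family are independent. For a closed cone in a normed space, independence means that $k_i\not\le s/2$ for all $i$, where $s=\sum k_j$. This gives the following examples.

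- The cone $\{0\}$, which describes equality constraints, has breadth $1$.
- The cone $R^m_+$ has breadth $m$. The positive cones of $\ell_2$ and $C[0,1]$ have infinite breadth.
- The positive semidefinite $m\times m$ matrices have $\vartheta<2m$. Normalize $s$ to be the identity on its range; then each $k_i$ has trace greater than $1/2$.
- The second-order cone $\{(t,x):t\ge\|x\|\}$ over any Hilbert space has $\vartheta\le3$. If $s$ is interior, an automorphism takes it to $(1,0)$, and then each $k_i$ has $t>1/4$. Otherwise the $k_i$ lie on one ray.

Breadth is subadditive on products with the maximum seminorm, since the inequality for each index $i$ must hold in one of the factors.

**Lemma 1.1** (cf. Refs. 8, 9) Let $F$ be $(\alpha,\varepsilon)$-convexlike, and let $c=\sum_{i=1}^n\lambda_iy_i$ be a convex combination of points of $F(D)$. Then some $z\in F(D)$ satisfies
$$p(z-c)\le\varepsilon\,(H(\lambda)+\kappa)/h .$$

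**Proof** Divide $[0,1)$ into intervals $I_i$ of lengths $\lambda_i$, and fix an integer $t$. Starting from $[0,1)$, split an interval in the ratio $\alpha:\beta$ whenever it lies in no $I_i$ and its depth is less than $t$. For a terminal interval $J$ put $y_J=y_i$ if $J\subset I_i$, and $y_J=y_1$ if there is no such $i$.

Apply Definition 1.1 at each split, working from the terminal intervals upward. This gives $z\in F(D)$ with
$$p\Big(z-\sum_J|J|y_J\Big)\le\varepsilon\sum_{I\text{ split}}|I|=\frac\varepsilon h\sum_J|J|\log\frac1{|J|}.$$
The equality holds because splitting $I$ increases the entropy of the partition by $h|I|$.

For $u\in I_i$ let $\delta(u)$ be its distance to the endpoints of $I_i$. A split interval containing $u$ has length at least $\delta(u)$. Hence the terminal interval containing $u$ has length at least $\min\{\alpha,\beta\}\delta(u)$. Since $\int_{I_i}\log(1/\delta)=\lambda_i\log(2e/\lambda_i)$, we obtain
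$$\sum_J|J|\log\frac1{|J|}\le H(\lambda)+\log\frac{2e}{\min\{\alpha,\beta\}}<H(\lambda)+\kappa .$$
At most $n$ terminal intervals lie in no $I_i$, and each has length at most $\max\{\alpha,\beta\}^t$. So $\|\sum|J|y_J-c\|\to0$ as $t\to\infty$, and a large $t$ gives the assertion. ∎

The next lemma is a Markov inequality that holds for all multipliers at once.

**Lemma 1.2** Let $\vartheta<\infty$, and let $k$ be a random element of $Y_+$ with finitely many values. With probability at least $1/3$,
$$\langle k,y^*\rangle\le8\vartheta\,\langle \mathbb Ek,y^*\rangle\qquad\forall y^*\in\Phi. \tag{2}$$

**Proof** Take stochastically independent copies $k_1,\dots,k_{2\vartheta}$ of $k$. Call $i$ dominated if $p(k_i-\sum_{j\ne i}k_j)=0$. The elements with undominated indices satisfy Definition 1.2, so there are at most $\vartheta$ of them. By symmetry, the index $1$ is dominated with probability at least $1/2$.

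Condition on a value of $k_1$ that violates (2) for some $y^*$. Domination then requires
$$\sum_{j\ge2}\langle k_j,y^*\rangle\ge\langle k_1,y^*\rangle>8\vartheta\langle\mathbb Ek,y^*\rangle,$$
which has probability at most $1/4$ by Markov's inequality. If $g$ is the probability of (2), it follows that $1/2\le g+(1-g)/4$. Hence $g\ge1/3$. ∎

## 2 Theorems of the Alternative

In the next two lemmas, $\vartheta<\infty$ and $F$ is $(\alpha,1)$-convexlike of size at most $N$, with $N\ge16$. Let $M=F(D)$, and let $W$ be as in Definition 1.1. Put
$$K=\max\{32,\lceil4\log_2N\rceil\},\qquad r=\frac{\log 2K+\kappa}h+2,\qquad S=\lceil160\,\vartheta Kr\log K\rceil .$$
Then $6NK\le2^{K/2}$ and $S\ge256\vartheta K$. By Lemma 1.1, for each average $y$ of at most $s$ points of $M$ there is $w\in W$ with
$$p(w-y)\le(\log s+\kappa)/h+1. \tag{3}$$

A random sample controls $N$ nonnegative functionals except for occasional very large values. The following lemma shows that these values can be removed by deleting less than half of the sample.

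**Lemma 2.1** Let $c\in\operatorname{conv}M$. Let $T$ be a family of at most $N$ affine functions $\varphi$, each nonnegative on $M$ and with linear part $\varphi_0\in\Phi$. Then there is an average $y$ of at most $S$ points of $M$ such that
$$\varphi(y)\le24(\log K)\,\varphi(c)+1\qquad\forall\varphi\in T .$$

**Proof** Write $c=\sum_a\mu(a)a$, where $\mu$ is a probability with finite support in $M$. Let $X_1,\dots,X_S$ be independent samples from $\mu$. Put
$$\tau_\varphi=3S\varphi(c)+20\vartheta Kr .$$
Call $J\subset\{1,\dots,S\}$ *heavy* if $1\le|J|\le K$ and some $\varphi\in T$ satisfies $\varphi(X_j)>2\tau_\varphi/|J|$ for all $j\in J$. Let $\mathcal E$ be the event that some family of disjoint heavy sets covers at least $S/2$ indices.

*Step 1. We show that $\mathbb P(\mathcal E)<1/2$.* Suppose not. For each outcome in $\mathcal E$ fix such a family. Merge its members into disjoint groups with sizes in $[K,2K)$, leaving fewer than $K$ of the covered indices unused. There are at least $(S/2-K)/(2K)\ge S/(8K)$ groups.

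For the rest of this step, draw the sample conditionally on $\mathcal E$, and then draw one of its groups $G$ uniformly. Put
$$Z=\{(j,X_j):j\in G\},\qquad \bar a=\frac1{|G|}\sum_{j\in G}X_j .$$
For $U\subset\{1,\dots,S\}\times\operatorname{supp}\mu$ write $\mu(U)=\prod_{(j,a)\in U}\mu(a)$. Conditioning on $\mathcal E$ at most doubles probabilities, and each $\varphi$ is nonnegative on $M$. Therefore
$$\mathbb P(U\subset Z)\le2\mu(U),\qquad \mathbb E\varphi(\bar a)\le\frac{8K}S\cdot\frac1K\cdot2S\varphi(c)=16\varphi(c). \tag{4}$$

By (3), in each outcome we can write
$$\bar a=w+k+e,\qquad w\in W,\quad k\in Y_+,\quad\|e\|\le r .$$
Since $\varphi(w)\ge0$, (4) gives $\varphi_0(\mathbb Ek)\le16\varphi(c)+r$. By Lemma 1.2, with probability at least $1/3$,
$$0\le\varphi_0(k)\le8\vartheta\,(16\varphi(c)+r)\qquad\forall\varphi\in T. \tag{5}$$
The pair $(w,|G|)$ takes at most $NK$ values. Hence there is an event $\mathcal G$, of probability at least $1/(3NK)$, on which (5) holds and $w$ and $|G|$ are constant. By (4), for every $U$,
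$$\mathbb P(U\subset Z\mid\mathcal G)\le6NK\,\mu(U)\le2^{K/2}\mu(U).$$

Choose $U$ maximal under inclusion subject to $\mathbb P(U\subset Z\mid\mathcal G)\ge2^{|U|}\mu(U)$; the empty set satisfies this condition. Then $|U|\le K/2$. Put $\mathcal G'=\mathcal G\cap\{U\subset Z\}$. Maximality gives
$$\mathbb P\big((j,a)\in Z\mid\mathcal G'\big)\le2\mu(a)\qquad\forall(j,a)\notin U .$$
Consequently the variable $\sigma_\varphi=\sum_{(j,a)\in Z\setminus U}\varphi(a)$ satisfies $\mathbb E(\sigma_\varphi\mid\mathcal G')\le2S\varphi(c)$.

On $\mathcal G'$ we have
$$\sigma_\varphi=|G|\big(\varphi(w)+\varphi_0(k)+\varphi_0(e)\big)-\sum_{(j,a)\in U}\varphi(a),$$
and only $k$ and $e$ vary. By (5), two values of $\sigma_\varphi$ on $\mathcal G'$ differ by at most
$$2K\big(8\vartheta(16\varphi(c)+r)+2r\big)\le S\varphi(c)+20\vartheta Kr .$$
Thus $\sigma_\varphi\le\tau_\varphi$ everywhere on $\mathcal G'$, for every $\varphi\in T$.

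On the other hand, in any outcome of $\mathcal G'$ the set $U$ occupies at most half of the indices of $G$. So one of the heavy sets $J$ forming $G$ has at least half of its indices unoccupied. For the function $\varphi$ that makes $J$ heavy,
$$\sigma_\varphi>\frac{|J|}2\cdot\frac{2\tau_\varphi}{|J|}=\tau_\varphi .$$
This contradiction proves that $\mathbb P(\mathcal E)<1/2$.

*Step 2. We construct $y$.* Return to the original sample. For $\varphi\in T$, the variables $V_j=\min\{K\varphi(X_j)/(2\tau_\varphi),1\}$ are independent and lie in $[0,1]$. Hence
$$\mathbb E\exp\sum_jV_j\le\exp\Big(2\sum_j\mathbb EV_j\Big)\le\exp\frac{SK\varphi(c)}{\tau_\varphi}\le e^{K/3},$$
and $\mathbb P(\sum V_j>K)\le e^{-2K/3}$. Since $Ne^{-2K/3}<1/2$, there is an outcome outside $\mathcal E$ in which
$$\sum_{j=1}^S\min\{\varphi(X_j),\,2\tau_\varphi/K\}\le2\tau_\varphi\qquad\forall\varphi\in T. \tag{6}$$

In this outcome, delete a maximal family of disjoint heavy sets. The remaining index set $I$ has more than $S/2$ elements and contains no heavy set. Therefore, for $i\le K$, the $i$-th largest of the numbers $\varphi(X_j)$, $j\in I$, is at most $2\tau_\varphi/i$. The numbers after the $K$-th are at most $2\tau_\varphi/K$, so (6) bounds their sum. Thus
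$$\sum_{j\in I}\varphi(X_j)\le2\tau_\varphi(1+\log K)+2\tau_\varphi\le4\tau_\varphi\log K .$$
The average $y$ of these $X_j$ satisfies
$$\varphi(y)\le8\tau_\varphi(\log K)/S\le24(\log K)\varphi(c)+1 .\qquad∎$$

**Lemma 2.2** Put $\theta=1/(24\log K)$ and $\Gamma_0=(\log S+\kappa)/h+3$. For every $c\in\operatorname{conv}M$ there are $w\in W$, $y\in Y$ and $c'\in\operatorname{conv}M$ such that
$$c=\theta y+(1-\theta)c',\qquad p(w-y)\le\Gamma_0 .$$

**Proof** Suppose not, and write $y(c')=(c-(1-\theta)c')/\theta$. By (1), for each $w\in W$ there is $y_w^*\in\Phi$ with
$$\langle w-y(c'),y_w^*\rangle\ge\Gamma_0\qquad\forall c'\in\operatorname{conv}M .$$
The set $M$ has finite diameter, so we can define $\varphi_w=\langle\cdot,y_w^*\rangle-\inf_{a\in M}\langle a,y_w^*\rangle$. This affine function has infimum $0$ on $M$. Taking the supremum over $c'$ gives
$$\varphi_w(w)\ge\varphi_w(c)/\theta+\Gamma_0\qquad\forall w\in W. \tag{7}$$

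Apply Lemma 2.1 to $T=\{\varphi_w:w\in W\}$, and let $y$ be the resulting average. By (3), some $w\in W$ has $p(w-y)\le\Gamma_0-2$. For this $w$,
$$\varphi_w(w)\le\varphi_w(y)+\Gamma_0-2\le\varphi_w(c)/\theta+\Gamma_0-1,$$
contrary to (7). ∎

For $t>0$ we compare two systems.

**System 1($t$)** There are $x\in D$ and $y\in F(x)$ with $p(y)<t$.

**System 2($t$)** There is $y^*\in\Phi$ with $\langle y,y^*\rangle\ge t$ for all $x\in D$ and $y\in F(x)$.

**Theorem 2.1** (Alternative Theorem) Let $F:D\to2^Y$ be $(\alpha,\varepsilon)$-convexlike of size at most $N$, where $N\ge16$. With a suitable $C$, put
$$\Gamma=\frac1h\min\big\{\log N,\ \ \log(d+1),\ \ \log\vartheta+\log\log N+3\log\log\log N\big\}+C .$$
Then each $c\in\operatorname{conv}F(D)$ admits $z\in F(D)$ with $p(z-c)\le\Gamma\varepsilon$. Moreover, for every $t>0$:

1) Systems 1($t$) and 2($t$) are not both solvable;

2) at least one of Systems 1($t+\Gamma\varepsilon$) and 2($t$) is solvable.

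**Proof** Dividing $F$ by $\varepsilon$, assume $\varepsilon=1$. The first two bounds in the minimum are of the classical kind. The point $c$ is within distance $1$ of a convex combination of $W$. Modulo $Y_0$, it is also a convex combination of $d+1$ points of $M$, by Carathéodory's theorem. Lemma 1.1 applies in both cases.

For the third bound, let $\vartheta<\infty$ and $c_0=c$. Repeated use of Lemma 2.2 gives
$$c_j=\theta y_j+(1-\theta)c_{j+1},\qquad c_{j+1}\in\operatorname{conv}M,\qquad w_j\in W,\qquad p(w_j-y_j)\le\Gamma_0 .$$
Choose $n$ with $(1-\theta)^n\operatorname{diam}M\le1$. Then
$$c=\sum_{j<n}\theta(1-\theta)^jy_j+(1-\theta)^nc_n .$$
The point
$$\bar z=\sum_{j<n}\theta(1-\theta)^jw_j+(1-\theta)^nw_n$$
therefore satisfies $p(\bar z-c)\le\Gamma_0+1$. The entropy of its weights is at most that of the geometric distribution with parameter $\theta$, hence at most $\log(e/\theta)$. Lemma 1.1 gives $z\in M$ with
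$$p(z-c)\le\Gamma_0+1+\frac{\log(e/\theta)+\kappa}h\le\frac{\log\vartheta+\log K+3\log\log K}h+C .$$
Since $K\le C\log N$, the first assertion follows.

1) This holds because $\langle y,y^*\rangle\le p(y)$ for $y^*\in\Phi$.

2) If System 2($t$) is unsolvable, (1) gives $c\in\operatorname{conv}M$ with $p(c)<t$. The corresponding $z$ has $p(z)<t+\Gamma$. ∎

By (1), the least nonnegative number that can replace $\Gamma\varepsilon$ in 2) is the *gap*
$$\gamma(F)=\inf_{F(D)}p-\inf_{\operatorname{conv}F(D)}p .$$
If $F$ is $(\alpha,\varepsilon)$-convexlike for every $\varepsilon>0$, as in Ref. 3, Lemma 1.1 alone gives $\gamma(F)=0$. For fixed $\varepsilon$, Theorem 2.1 has the following special cases.

**Corollary 2.1**

1) Let $M$ be a set of $N\ge16$ points in a normed space, and suppose that the midpoint of any two of them is within $\varepsilon$ of $M$. Then every point of $\operatorname{conv}M$ is within $\varepsilon(\log_2\log N+3\log_2\log\log N+C)$ of $M$.

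2) Let $D\subset\{0,1\}^n$ with $n\ge4$, and let $F$ be single-valued and $(\alpha,\varepsilon)$-convexlike. Suppose that the system consists of equalities in an arbitrary normed space and $m\ge1$ scalar or second-order cone inequalities, measured in the maximum norm. Then
$$\gamma(F)\le\frac\varepsilon h\,(\log m+\log n+3\log\log n+C).$$

## 3 Sharpness of the Gap

We adjoin one scalar inequality, which plays the role of the objective. Let $\hat Y=R\times Y$, with cone $R_+\times Y_+$ and the maximum seminorm. Then $p(t,y)=\max\{t,p(y)\}$. The space $\hat Y$ has dimension $d+1$ and breadth at most $\vartheta+1$.

Let $\Gamma(Y,N)$ be the supremum of $\gamma(F)/\varepsilon$ over all $D$, all $\varepsilon>0$ and all $(\alpha,\varepsilon)$-convexlike maps $F:D\to2^{\hat Y}$ of size at most $N$. Every example below is single-valued, has finitely many values, and satisfies $0\in\operatorname{conv}F(D)$. Its gap is therefore $\inf_{F(D)}p$. The integer $n$ is assumed larger than a constant depending on $\alpha$.

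**Lemma 3.1** Let $k_1,\dots,k_n\in Y_+$ have mean $c$, and let $K\ge1$ be an integer. Consider the sums
$$v=\sum_{j=1}^lw_jk_{i_j},\qquad 0\le l\le K,\quad w_j\ge3/n,\quad \sum_j w_j\le1 .$$
Suppose that $p(v-c)=0$ always implies $l<K$ and $\sum w_j\le2/\log n$. Then
$$h\,\Gamma(Y,N)\ge\log n-C\qquad\text{whenever } N\ge(Cn\log^4n)^K .$$

**Proof** Let $D$ consist of all finite lists of pairs $(w,i)$, with $1\le i\le n$, whose weights $w$ have the form $\alpha^a\beta^b$ ($a,b$ nonnegative integers) and sum to $1$. Let $x\star x'$ be the concatenation of $x$ and $x'$, after multiplying their weights by $\alpha$ and $\beta$ respectively.

Among the entries of $x$ with weight at least $3/n$, *retain* the $K$ heaviest, or all of them if there are fewer. Break ties in favour of earlier entries. Put
$$v(x)=\sum_{\text{retained}}wk_i,\qquad H_*(x)=\sum_{\text{all entries}}w\log\frac1{\max\{w,3/n\}} .$$
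An entry retained in $x\star x'$ was retained in $x$ or $x'$. Also $\max\{\alpha w,3/n\}\ge\alpha\max\{w,3/n\}$, and likewise for $\beta$. Hence
$$\alpha v(x)+\beta v(x')-v(x\star x')\in Y_+,\qquad H_*(x\star x')\le\alpha H_*(x)+\beta H_*(x')+h .$$

Let $t(x)$ be $H_*(x)/h$ rounded up to a multiple of $1/\log n$. For any $A>0$, the map
$$F(x)=\big(t(x),\,A(v(x)-c)\big)$$
is $(\alpha,1+1/\log n)$-convexlike. Its values on the $n$ one-entry lists have mean $0$. There are at most $C\log^2n$ possible retained weights and at most $C\log^2n$ values of $t$. So $F$ has at most $(Cn\log^4n)^K$ values.

Since $v$ takes finitely many values, we can choose $A$ so that $A\,p(v(x)-c)\ge(\log n)/h$ whenever $p(v(x)-c)>0$. If $p(v(x)-c)=0$, then fewer than $K$ entries are retained. In that case all entries of weight at least $3/n$ are retained, and their total weight is at most $2/\log n$. Hence
$$H_*(x)\ge(1-2/\log n)\log(n/3).$$
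In both cases $h\,p(F(x))\ge\log n-C$. Division by $1+1/\log n$ changes only $C$. ∎

Suppose that $k_1,\dots,k_n$ are independent. For $w\ge3/n$,
$$p(wk_i-c)\ge p(2k_i/n-c)=\frac1n\,p\Big(k_i-\sum_{j\ne i}k_j\Big)>0 ,$$
so Lemma 3.1 applies with $K=1$. Taking $n=\lfloor m/(C\log^4m)\rfloor$, we get
$$h\,\Gamma(Y,N)\ge\log m-4\log\log m-C\qquad\text{if }3\le m\le\min\{\vartheta,N\}. \tag{8}$$
For bounded $m$ this is trivial, because $\Gamma(Y,N)\ge0$.

**Lemma 3.2** If $d\ge n+1$ and $N\ge(n^4+1)^n$, then $h\,\Gamma(Y,N)\ge\log n-C$.

**Proof** Choose a subspace $Z$ of dimension $n+1$ with $Z\cap Y_0=\{0\}$. On it, $|z|=\max\{p(z),p(-z)\}$ is a norm. The linear functionals on $Z$ dominated by $p$ form a compact convex set $Q$ with support function $p$. This set contains $0$ and spans $Z^*$, so it has interior points.

Let $z_0^*$ be the centroid of $Q$. Minkowski's centroid inequality states that $-(Q-z_0^*)\subset(n+1)(Q-z_0^*)$. Hence $p(-z)\le(n+1)p(z)$ on the kernel of $z_0^*$. An Auerbach basis for $|\cdot|$ in an $n$-dimensional subspace of this kernel gives vectors $e_i$ with
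$$\frac{\max|t_i|}{n+1}\le p\Big(\sum t_ie_i\Big)\le n\max|t_i| . \tag{9}$$

Let $D$ be the set of probability vectors in $R^n$ whose entries are multiples of $n^{-4}$. Put
$$F(\lambda)=\Big(H(\lambda)/h,\ \ n^3\sum_i(\lambda_i-1/n)e_i\Big).$$
For $\lambda,\lambda'\in D$ we have $H(\alpha\lambda+\beta\lambda')\le\alpha H(\lambda)+\beta H(\lambda')+h$. Round $\alpha\lambda+\beta\lambda'$ to a point of $D$, changing each entry by at most $n^{-4}$. This changes $H$ by at most $4n^{-3}\log n$. By (9), it changes the second component of $F$ by a vector on which $p\le1$. Thus $F$ is $(\alpha,\varepsilon)$-convexlike with $\varepsilon=1+4(\log n)/(hn^3)$.

The values of $F$ at the vertices of the simplex have mean $0$. If some $\lambda_i>2/n$, then (9) gives $p(F(\lambda))\ge n/2$. Otherwise $H(\lambda)\ge\log(n/2)$. For large $n$ it follows that $h\gamma(F)\ge\log(n/2)$. ∎

Taking $n=\lfloor m/(5\log m)\rfloor$, we get
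$$h\,\Gamma(Y,N)\ge\log m-\log\log m-C\qquad\text{if }3\le m\le\min\{d,\log N\}. \tag{10}$$
Since $H$ is concave, the example also works when its first coordinate is an equality constraint. So the leading term in part 1) of Corollary 2.1 is sharp.

To make $\log\vartheta$ and $\log\log N$ appear together, we use the following cones.

**Lemma 3.3** Let $q\ge2$ and $\rho=q/(q-1)$. The cone $Y_+=\{(t,x)\in R\times R^n:t\ge\|x\|_\rho\}$ has breadth less than $440q$.

**Proof** For real $a$ put $\psi(a)=|1+a|^\rho-1-\rho a$ and $\omega(a)=a^2(1+|a|)^{\rho-2}$. Then
$$\omega(a)/(2q)\le\psi(a)\le27\,\omega(a).$$
The left inequality, and the right one for $|a|\le1/2$, follow from $\psi''(a)=\rho(\rho-1)|1+a|^{\rho-2}$. For $|a|>1/2$, use $\psi(a)\le3(1+|a|)^\rho$. In particular, $\psi(-a)\le54q\,\psi(a)$.

For $x\in R^n$ put $x^*_j=\operatorname{sign}(x_j)|x_j|^{\rho-1}$ and
$$b(v)=\|x+v\|_\rho^\rho-\|x\|_\rho^\rho-\rho\langle v,x^*\rangle .$$
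This function is convex and $b(0)=0$. By homogeneity in each coordinate,
$$b(-v)\le54q\,b(v). \tag{11}$$

Let $k_1,\dots,k_l$ be independent, with sum $s$. If $s$ is a boundary point of $Y_+$, strict convexity of the norm puts the $k_i$ on one ray, and $l\le1$. Otherwise, scale so that $s=(1,x)$ with $\delta=1-\|x\|_\rho^\rho>0$. Define $\Lambda(t,y)=(t-\langle y,x^*\rangle)/\delta$, so that $\Lambda(s)=1$. We claim that
$$220q\,\Lambda(k)\,s-k\in Y_+\qquad\forall k\in Y_+. \tag{12}$$
Independence then forces $\Lambda(k_i)>1/(440q)$ for all $i$, which proves the lemma.

By linearity it suffices to prove (12) for $k=(1,y)$ with $\|y\|_\rho=1$. Put $\Delta=1-\langle y,x^*\rangle$. Hölder's inequality gives $\Delta\ge1-(1-\delta)^{1/q}\ge\delta/q$. Hence
$$\sigma=\frac{\delta}{220q\Delta}\le\frac1{220},\qquad\eta=\frac\sigma{1-\sigma}\le2\sigma<1 .$$
With $v=y-x$, assertion (12) is equivalent to $\|x-\eta v\|_\rho\le1$. We have $\langle v,x^*\rangle=\delta-\Delta$ and $b(v)=\delta-\rho(\delta-\Delta)\le2\Delta$. By convexity and (11),
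$$\|x-\eta v\|_\rho^\rho=1-\delta+\eta\rho(\Delta-\delta)+b(-\eta v)\le1-\delta+110q\eta\Delta\le1 .\qquad∎$$

**Theorem 3.1** Let $N\ge16$ and $1\le\vartheta\le N$ be integers, and put $\ell=\log(\vartheta\log N)$. Let $\Gamma^*(\vartheta,N)$ be the supremum of $\gamma(F)/\varepsilon$ over all $(\alpha,\varepsilon)$-convexlike maps of size at most $N$ into spaces of breadth at most $\vartheta$. Then
$$\ell-5\log\ell-C\ \le\ h\,\Gamma^*(\vartheta,N)\ \le\ \ell+3\log\ell+C .$$

**Proof** The upper bound follows from Theorem 2.1. For the lower bound we may assume that $\ell$ is large. Let $C_1$ be a large constant depending on $\alpha$.

Suppose first that $\vartheta<2C_1\ell^2$. Apply (10) to $Y=\ell_2$ and $Y_+=\{0\}$, with $m=\log N$. The space $\hat Y$ has breadth $1$, and we obtain $h\Gamma^*\ge\ell-3\log\ell-C$.

Suppose next that $\vartheta\ge2C_1\ell^2$ and $\log N<C_1\ell$. Apply (8) to $Y_+=R_+^{\vartheta-1}$, with $m=\vartheta-1$. We obtain $h\Gamma^*\ge\ell-5\log\ell-C$.

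In the remaining case put
$$L=\Big\lfloor\frac{\vartheta}{C_1\ell}\Big\rfloor,\qquad K=\Big\lfloor\frac{\log N}{C_1\ell}\Big\rfloor,\qquad n=KL,\qquad q=L\log n .$$
Then $K\ge1$ and $\ell-2\log\ell-C\le\log n\le\ell\le L$. Take the cone of Lemma 3.3, with any norm on $R\times R^n$. For large $C_1$, the breadth of $\hat Y$ is at most $440L\ell+1\le\vartheta$, and $(Cn\log^4n)^K\le N$. It remains to verify the hypothesis of Lemma 3.1 for $k_i=(1,e_i)$, where the $e_i$ are the coordinate vectors.

Write $v=(m,v')$, where $m=\sum w_j$. The vector $v'$ is nonnegative, has sum $m$, and has at most $K$ nonzero coordinates. Put $u=(1/n,\dots,1/n)$. Then
$$\|u-v'\|_1\ge(m-K/n)+(1-K/n)=1+m-2/L .$$
If $p(v-c)=0$, then $c-v\in Y_+$. Since $n^{-1/q}=e^{-1/L}\ge1-1/L$, Hölder's inequality gives
$$1-m\ge\|u-v'\|_\rho\ge(1-1/L)(1+m-2/L)\ge1+m-4/L .$$
Therefore $m\le2/L\le2/\log n$. Also $l<K$, since $l=K$ would give $m\ge3K/n=3/L$. Lemma 3.1 now yields $h\Gamma^*\ge\ell-2\log\ell-C$. ∎

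**Theorem 3.2** (Trichotomy) Fix $\alpha$, the space $Y$, its cone and its seminorm. As $N\to\infty$, exactly one of the following cases occurs:

1) $d<\infty$, and $\Gamma(Y,N)$ is bounded;

2) $d=\infty$, $\vartheta<\infty$, and $h\,\Gamma(Y,N)=\log\log N+O(\log\log\log N)$;

3) $\vartheta=\infty$, and $h\,\Gamma(Y,N)=\log N+O(\log\log N)$.

Moreover, uniformly over all spaces, if $N\ge16$ and $m=\min\{d,\,N,\,\vartheta+\log N\}\ge3$, then
$$\log m-4\log\log m-C\ \le\ h\,\Gamma(Y,N)\ \le\ 2\log m+3\log\log m+C. \tag{13}$$

**Proof** All the upper bounds follow from Theorem 2.1 applied to $\hat Y$. The lower bound in 2) is (10) with $m=\log N$, and that in 3) is (8) with $m=N$. In particular $\vartheta=\infty$ forces $d=\infty$, so the three cases are exclusive.

For the lower bound in (13), observe that $m\le\min\{\vartheta,N\}+\min\{d,\log N\}$. One of these two terms is at least $m/2$. If $m\ge6$, apply (8) or (10) with $m/2$ in place of $m$. If $m<6$, the bound is trivial. ∎

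The estimates do not determine the lower-order terms. For an individual space in which $\vartheta$ and $\log N$ are both large, (13) leaves a factor of two; Theorem 3.1 shows that the larger value is attained by some cones.
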